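# Unimodal Matching with a Changing Queue: A Two-Armed Regret Rate for Any Number of Players

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rank-1 mono-partite matching when the queue of $2L$ players changes arbitrarily between iterations and the success probabilities come from a class $\mathcal F$. The general bound for contextual semi-bandits gives a regret $O(L^{3/2}\sqrt{T\log|\mathcal F|})$ after $T$ iterations. We prove that, for acceptance rates bounded away from zero, the leading term of the minimax regret is $\Theta(\sqrt{T\log|\mathcal F|})$. This is the rate of a contextual bandit with two arms, and it does not depend on the number of players. We also determine the remaining terms up to a logarithm, including when the rates may vanish. Our algorithm takes any online predictor, builds a greedy leader, and randomly swaps players between adjacent couples. It keeps the same rate for teams of any fixed size with an unknown smooth, increasing, supermodular success function. In contrast, every algorithm that only plays matchings which are optimal for some model in $\mathcal F$, such as Thompson sampling, loses a factor $\sqrt L$.

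## 1 Introduction

A game server repeatedly pairs the players of its queue, and a game starts only if both members of a couple accept it. When player $i$ accepts with an unknown probability $\theta_i$, the server faces a combinatorial semi-bandit with rank-1 weights $\theta_i\theta_j$. Rodet and Gaudel (2022) used this model to argue that unimodality reveals the true difficulty of a matching problem. In their view, it is enough to order the couples and to compare players of adjacent couples.

Their analysis, like that of Sentenac et al. (2021), requires the same $2L$ players to be present at every iteration. A real queue changes. A couple may never occur twice, the optimal matching moves, and the server must generalize from the identities or features of the players. No leader persists, so the usual unimodal analysis does not apply.

We show that unimodality still determines the difficulty of the problem. Suppose that the rates lie in $[\varepsilon,1]$ and that the true model is one of $2^d$ candidates. We obtain a regret of order

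$$
\sqrt{Td}\;+\;Ld\;+\;\min\Big\{\frac d\varepsilon,\ \sqrt{LTd}\Big\}. \tag{1}
$$

The first term is optimal up to an absolute constant. The other two are optimal up to a factor $\log(LT)$ once $d\ge\log_2(4LT)$. The regret counts the games lost by *all* $L$ couples, yet its leading term contains neither $L$ nor $\varepsilon$. No gap between the players is assumed.

Secondly, the result does not rely on the product form. The same algorithm has regret $O(\sqrt{Td}+Ld)$ for teams of any fixed size, under any smooth success function that is increasing and supermodular. The algorithm is not told this function.

Thirdly, it is necessary to play matchings that no model considers optimal, as the neighbors of a leader often are. Algorithms that never do so have worst-case regret $\Omega(\sqrt{LTd})$ at all large horizons.

Section 2 states the problem and Section 3 reviews earlier work. Section 4 proves a quantitative form of unimodality. Section 5 presents the algorithm, SWING, and Section 6 bounds its regret. Section 7 gives the lower bounds.

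## 2 Setting

Write $[n]=\{1,\dots,n\}$, and fix a team size $m\ge2$ and a number of teams $L\ge2$. Teams of size two are called *couples*.

At iteration $t$, an adversary who may use the past reveals a context $x_t$. It describes the $mL$ waiting players, whom we label by $[mL]$. The algorithm chooses a *matching* $a(t)$, which is a partition of $[mL]$ into $L$ teams of size $m$. For each $S\in a(t)$, it observes an independent Bernoulli variable of mean $\rho_t(S)$. The regret is

$$
R(T)=\mathbb E\sum_{t=1}^T \mathrm{Reg}_t(a(t)),\qquad
\mathrm{Reg}_t(a)=\max_{a'}\sum_{S\in a'}\rho_t(S)-\sum_{S\in a}\rho_t(S).
$$

We work under one of two assumptions. In both, $\theta$ is unknown and may change with $t$.

**Assumption 1 (rank 1).** $m=2$ and $\rho_t(\{i,j\})=\theta_i\theta_j$, where $\theta\in[\varepsilon,1]^{2L}$ and $\varepsilon\ge0$.

**Assumption 2 (smooth assortative teams).** $\rho_t(S)=F((\theta_i)_{i\in S})$, where $\theta\in[0,1]^{mL}$. The unknown function $F:[0,1]^m\to[0,1]$ is symmetric and $C^2$, and it may also change with $t$. It satisfies $\partial_1F\ge\alpha>0$ and $\partial_{12}F\ge0$, and all its second derivatives are at most $\beta$ in absolute value.

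The product $F(y,y')=yy'$ meets these conditions with $\beta=1$, except for $\alpha>0$. We write $X\lesssim Y$ for $X\le CY$. The constant $C$ is absolute under Assumption 1, and depends only on $(m,\alpha,\beta)$ under Assumption 2.

The algorithm knows a finite class $\mathcal F$ of maps $(x,S)\mapsto f(x,S)\in[0,1]$, and $\rho_t=f^*(x_t,\cdot)$ for some $f^*\in\mathcal F$. We use this class only through a *predictor*. After seeing $x_t$, a predictor outputs a number $\hat\rho_t(S)\in[0,1]$ for every team $S$. These numbers need not have any structure. The predictor has *error $E$* if

$$
\mathbb E\sum_{t=1}^T\min\{1,Z_t\}\le E,\qquad
Z_t=\sum_{S\in a(t)}\Big(\sqrt{\hat\rho_t(S)}-\sqrt{\rho_t(S)}\Big)^2 .
$$

Lemma 3 below gives a predictor with $E=6\ln|\mathcal F|$.

The optimal matching is the classical assortative one (Becker, 1973).

**Lemma 1 (optimum matching).** *Under either assumption, sorting the players by $\theta$ and cutting the list into consecutive teams is optimal. Under Assumption 1 with distinct rates, this optimum is unique.*

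*Proof.* List the values of one team as a decreasing vector $y$, and those of another as an increasing vector $y'$. The coordinatewise maximum $y\vee y'$ consists of the $m$ largest of these values. Supermodularity gives $F(y\vee y')+F(y\wedge y')\ge F(y)+F(y')$. Applying this to the first team and each other team in turn gathers the $m$ best players, and we conclude by induction.

Under Assumption 1, replacing $\{i,i'\},\{j,j'\}$ by $\{i,j\},\{i',j'\}$ gains

$$
(\theta_i-\theta_{j'})(\theta_j-\theta_{i'}). \tag{2}
$$

This is positive when the rates are distinct and $i,j$ are the two best players. Uniqueness follows by induction. ∎

## 3 Related Work

For a fixed set of players with reward gap $\Delta$, Sentenac et al. (2021) obtain a regret $O(L\log L\log T/\Delta)$. Rodet and Gaudel (2022) state a bound $O(L\log T/\Delta)$ under a strict order between couples. They improve it by comparing two players against a common partner. Our algorithm takes three ingredients from them: the greedy leader, the adjacent swaps, and this comparison.

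Team formation with binary types and noiseless feedback is studied by Johari et al. (2018) and Eichhorn et al. (2022). Xu and Zhou (2026) learn types and an unknown production function together, with an asymptotic analysis for large batches.

With a changing queue, the problem is a contextual combinatorial semi-bandit. For $A$ basic arms and actions of size $L$, Qin and Zhang (2026) prove the bound $O(\sqrt{LAT\log|\mathcal F|})$, which is minimax optimal in their general setting. For couples it equals $O(L^{3/2}\sqrt{T\log|\mathcal F|})$. We remove the whole factor $L^{3/2}$ from the leading term.

We use inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Our one-step inequality is a bound on a decision-estimation coefficient in the sense of Foster et al. (2021). The tempered posterior of Lemma 3 is standard (Zhang, 2006).

Optimism and Thompson sampling are known to be suboptimal in other structured problems (Lattimore and Szepesvári, 2017; Wagenmaker et al., 2021; Hao et al., 2021). Theorem 5 shows that here the loss is in the coefficient of the minimax $\sqrt T$ term.

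### 3.1 Unimodality

A reward is unimodal on a graph when every suboptimal arm has a better neighbor. OSUB (Combes and Proutière, 2014) and GRAB (Gauthier et al., 2021) therefore explore only around a leader. Their analyses show that each wrong leader is eventually abandoned. In our setting the leader may be new, and wrong, at every iteration. We need to bound its *global* regret by the size of its *local* defects, with a constant independent of $L$.

## 4 Methodology

Fix one iteration and drop the index $t$. Consider an ordered matching $(S_1,\dots,S_L)$. Let $\underline\theta_k$ and $\overline\theta_k$ be the smallest and largest values of $\theta$ on $S_k$. *Anchors* are any numbers $1\ge b_1\ge\dots\ge b_L\ge0$. Define

$$
v_k=(\overline\theta_{k+1}-\underline\theta_k)_+,\qquad
\delta_k=\operatorname{dist}\big(b_k,[\underline\theta_k,\overline\theta_k]\big),\qquad
\Lambda^2=\sum_{k<L}v_k^2+\sum_{k\le L}\delta_k^2 .
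$$

We call $\Lambda$ the *defect*. The term $v_k$ measures an inversion between adjacent teams. The anchors prevent small inversions from accumulating along the list.

**Lemma 2 (quantitative unimodality).** *Under either assumption, and for any number of teams, there is a vector $z\in[0,1]^{mL}$ with $\min_{S_k}z\ge\max_{S_{k+1}}z$ for all $k<L$, such that $D=\|\theta-z\|_2$ satisfies*

$$
D\le2\sqrt m\,\Lambda,\qquad \mathrm{Reg}(\{S_1,\dots,S_L\})\le2m^{3/2}\beta\,(D+D^2).
$$

*Proof.* For $k<L$, let $s_k$ be the projection of $\underline\theta_k$ on $[b_{k+1},b_k]$. Put $s_0=1$ and $s_L=0$. This sequence is nonincreasing, and

$$
s_k-\underline\theta_k\le(b_{k+1}-\underline\theta_k)_+\le v_k+\delta_{k+1},\qquad
\overline\theta_{k+1}-s_k\le v_k+(\underline\theta_k-b_k)_+\le v_k+\delta_k .
$$

For $i\in S_k$, let $z_i$ be the projection of $\theta_i$ on $[s_k,s_{k-1}]$. Then

$$
D^2\le m\sum_{k<L}\big[(v_k+\delta_{k+1})^2+(v_k+\delta_k)^2\big]\le4m\Lambda^2 .
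$$

Relabel the players so that $z$ is nonincreasing and $S_k$ is the $k$-th block of $m$ indices. Let $\theta^\downarrow$ be the nonincreasing rearrangement of $\theta$. The rearrangement inequality gives $\|\theta^\downarrow-z\|_2\le D$. Define

$$
Q(y)=\frac1m\sum_{i=1}^{mL}F(y_i,\dots,y_i)-\sum_{k=1}^LF(y_{S_k}).
$$

The first sum is invariant under permutations. By Lemma 1, the regret therefore equals $Q(\theta)-Q(\theta^\downarrow)$.

By the symmetry of $F$, the derivative $\partial_iQ(y)$ for $i\in S_k$ is the difference between the values of one partial derivative of $F$ at $(y_i,\dots,y_i)$ and at $y_{S_k}$. Hence $|\partial_iQ(z)|$ is at most $m\beta$ times the range of $z$ on $S_k$. Since $z$ is sorted, **these ranges sum to at most 1**. This gives $\|\nabla Q(z)\|_2\le m^{3/2}\beta$.

The Hessian of $Q$ is block diagonal, with operator norm at most $2m\beta$. Taylor's formula yields $|Q(y)-Q(z)|\le m^{3/2}\beta D+m\beta D^2$ for both $y=\theta$ and $y=\theta^\downarrow$. ∎

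## 5 SWING Algorithm

SWING stands for *SWaps with INverse Gaps*. It has one parameter $\gamma\ge1$.

The *leader* $(S_1,\dots,S_L)$ is built greedily: $S_k$ maximizes $\hat\rho$ among the teams disjoint from $S_1,\dots,S_{k-1}$. Put $p_k=\sqrt{\hat\rho(S_k)}$, so that $p_1\ge\dots\ge p_L$. We call $S_k$ *strong* if $p_k^2>1/\gamma$, and *weak* otherwise.

For $i\in S_k$ and $j\in S_l$ with $l>k$, the *swap* $(i,j)$ replaces these two teams by

$$
S^{ij}=(S_k\setminus\{i\})\cup\{j\},\qquad S^{ji}=(S_l\setminus\{j\})\cup\{i\}.
$$

Its *gap* is $g_{ij}=p_k-\sqrt{\hat\rho(S^{ij})}$. The gap compares $i$ with $j$ against the same partners, and the greedy choice ensures $0\le g_{ij}\le p_k$. For an *adjacent* swap, meaning $l=k+1$, set

$$
r_{ij}=\frac1{1+\gamma g_{ij}}\ \text{ if $S_k$ is strong},\qquad r_{ij}=1\ \text{ if $S_k$ is weak}.
$$

> **Algorithm 1: SWING, one iteration**
>
> 1. Get the predictions and build the leader.
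> 2. Draw a parity, even or odd, uniformly.
> 3. Independently for each $k\in[L-1]$ of this parity, draw $(i,j)$ uniformly in $S_k\times S_{k+1}$ and apply this swap with probability $r_{ij}/2$.
> 4. Play the resulting matching and give the outcomes to the predictor.

A second version handles Assumption 1 when $\varepsilon$ is very small or zero. A good player can then hide among partners who never accept, so some longer swaps are needed.

Let $S_1,\dots,S_h$ be the strong couples, and let $W$ be the set of the other players. Let $\kappa$ be the number of strong couples with $p_k\ge L/\gamma$. The *pivots* are the couples $S_k$ with $k\in\{\kappa,\kappa+1\}\cap[h]$.

> **Algorithm 2: SWING+, one iteration**
>
> Replace steps 2 and 3 by one of the following rules, chosen uniformly.
>
> (I) Apply steps 2 and 3 unchanged.
>
> (II) Keep the strong couples and match $W$ uniformly at random.
>
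> (III) Apply at most one swap to the leader. For $i$ in a pivot and $j\in W$, choose $(i,j)$ with probability $\pi_{ij}=\dfrac1{8(L+\gamma g_{ij})}$.

Rule (III) has at most $8L$ candidate swaps, so their probabilities sum to at most 1.

**Remark 1 (predictor).** For a finite class, let $\nu_t(f)$ be proportional to the square root of the likelihood of the past outcomes under $f$. The *median predictor* takes $\hat\rho_t(S)$ to be a median of $f(x_t,S)$ under $f\sim\nu_t$.

**Remark 2 (algorithmic complexity).** Given the predictions, an iteration essentially amounts to sorting them. For couples this takes $O(L^2\log L)$ operations. The median predictor enumerates $\mathcal F$. Any other online regression method can replace it, with its own error $E$.

## 6 Theoretical Analysis

In the following theorems, the predictor has error $E>0$.

**Theorem 1 (regret of SWING for rank-1 couples).** *Under Assumption 1 with $\varepsilon>0$, SWING with $\gamma=\max\{\sqrt{T/E},\,L,\,1/\varepsilon\}$ satisfies*

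$$
R(T)\lesssim\sqrt{TE}+LE+E/\varepsilon .
$$

**Theorem 2 (regret of SWING for an unknown success function).** *Under Assumption 2, SWING with $\gamma=\max\{\sqrt{T/E},\,L\}$ satisfies*

$$
R(T)\lesssim\sqrt{TE}+LE .
$$

**Theorem 3 (regret of SWING+).** *Under Assumption 1 with any $\varepsilon\ge0$, SWING+ with $\gamma=\max\{\sqrt{LT/E},\,L\}$ satisfies*

$$
R(T)\lesssim\sqrt{LTE}+LE .
$$

Bound (1) follows from Theorems 1 and 3 and the next lemma.

**Lemma 3 (error of the median predictor).** *Whatever matchings are played, the median predictor has error $6\ln|\mathcal F|$.*

*Proof.* Let $Z_t^f$ be $Z_t$ with $f(x_t,\cdot)$ in place of $\hat\rho_t$. Let $Y^f$ be the sum of those terms of $Z_t$ that are at most the corresponding term of $Z_t^f$. Then $Y^f\le\min\{Z_t,Z_t^f\}$. By the median property, each term is included with $\nu_t$-probability at least $1/2$. If $Z_t>0$, concavity gives

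$$
\mathbb E_{f\sim\nu_t}\min\{1,Z_t^f\}\ge\mathbb E_{f\sim\nu_t}\frac{Y^f}{Z_t}\min\{1,Z_t\}\ge\tfrac12\min\{1,Z_t\}.
$$

Let $M_t$ be the average over $f\in\mathcal F$ of the square root of the likelihood ratio of $f$ to $f^*$ after $t$ iterations. Then $M_0=1$ and $M_T\ge1/|\mathcal F|$. Two Bernoulli means $p,q$ satisfy

$$
\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\exp\big(-(\sqrt p-\sqrt q)^2/2\big).
$$

Also, $e^{-z/2}\le1-\frac13\min\{1,z\}$ for $z\ge0$. Conditionally on the past, $x_t$ and $a(t)$, independence of the outcomes therefore gives

$$
\mathbb E[M_t/M_{t-1}]\le\mathbb E_{f\sim\nu_t}e^{-Z_t^f/2}\le1-\tfrac16\min\{1,Z_t\}.
$$

Apply Jensen's inequality to $\ln(M_t/M_{t-1})$ and sum over $t$. ∎

The rest of the analysis concerns one iteration, conditionally on the past, the context and the predictions. Put

$$
\xi(S)=\big|\sqrt{\hat\rho(S)}-\sqrt{\rho(S)}\big|,\qquad \xi_k=\xi(S_k),\qquad u_{ij}=\xi_k+\xi(S^{ij})\quad(i\in S_k),
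$$

$$
H=\sum_k\xi_k^2+\sum_{(i,j)\text{ adjacent}}r_{ij}\big(\xi(S^{ij})^2+\xi(S^{ji})^2\big).
$$

We first bound the defect of the leader by $1/\gamma+\gamma H$, up to a constant. We then prove the same bound for the cost of the swaps. Finally, we show that $H$ is paid for by the error of the predictor.

### 6.1 Defect of the leader

For $N\ge1$ and $v\ge0$, let $\phi_N(v)=v^2/(N+\gamma v)$. This function is increasing and satisfies

$$
\phi_N(sv)\ge s^2\phi_N(v)\quad(0\le s\le1),\qquad \gamma\phi_N(v)\le v\le N/\gamma+\gamma\phi_N(v). \tag{3}
$$

**Lemma 4 (an inversion forces a prediction error).** *Let $i$ be a worst player of $S_k$. Let $j$ belong to a later team, with $v=\theta_j-\theta_i>0$. Put $r=1/(N+\gamma g_{ij})$.*

*(a) Under Assumption 2, $ru_{ij}^2\ge\alpha^2\phi_N(v)/4$.*

*(b) Under Assumption 1, if $S_k$ is strong and $\gamma p_k\ge N$, then $ru_{ij}^2+\xi_k^2\ge\phi_N(v)/16$.*

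*(c) Under Assumption 1, if $\gamma\varepsilon\ge1$, then $u_{ij}^2\ge\phi_1(v)/16$.*

*Proof.* Let $G=\sqrt{\rho(S^{ij})}-\sqrt{\rho(S_k)}\ge0$. The triangle inequality gives $u_{ij}\ge g_{ij}+G$. Hence

$$
ru_{ij}^2\ge\phi_N(u_{ij})\ge\phi_N(G).
$$

Under Assumption 2 we have $G\ge\alpha v/2$, and necessarily $\alpha\le1$. This proves (a).

Under Assumption 1, let $i'$ be the partner of $i$. Then $\theta_{i'}\ge\theta_i$ and $G=\sqrt{\theta_{i'}}(\sqrt{\theta_j}-\sqrt{\theta_i})$. If $\theta_{i'}\ge\theta_j/4$, then $G\ge v/4$, which gives both (b) and (c).

Otherwise $\sqrt{\theta_i}\le\sqrt{\theta_j}/2$, and so

$$
u_{ij}^2\ge G^2\ge\theta_{i'}\theta_j/4\ge\theta_{i'}v/4 .
$$

If $\gamma\varepsilon\ge1$, the right side is at least $v/(4\gamma)$, and (c) follows from (3). For (b) there are two cases.

- If $\xi_k\ge p_k/2$, then $\xi_k^2\ge1/(4\gamma)\ge v/(4\gamma)$.
- If $\xi_k<p_k/2$, then $\theta_{i'}\ge\sqrt{\theta_i\theta_{i'}}\ge p_k/2$. Since $r\ge1/(2\gamma p_k)$, we get $ru_{ij}^2\ge v/(16\gamma)$.

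In both cases (3) concludes. ∎

**Lemma 5 (defect of the leader).** *Under Assumption 2, or under Assumption 1 with $\gamma\varepsilon\ge1$, the leader has anchors for which*

$$
\Lambda+\Lambda^2\lesssim1/\gamma+\gamma H .
$$

*Under Assumption 1 with any $\varepsilon\ge0$, the same bound holds for the list of strong couples alone, with anchors $p_k$.*

*Proof.* Under Assumption 1, take $b_k=p_k$. Since $\sqrt{\rho(S_k)}\in[\underline\theta_k,\overline\theta_k]$, we have $\delta_k\le\xi_k$.

Under Assumption 2, let $\psi(s)=F(s,\dots,s)$, so that $\psi'\ge m\alpha$. Let $b_k\in[0,1]$ minimize $|\psi(b_k)-\hat\rho(S_k)|$. These numbers are nonincreasing in $k$. Moreover, $\rho(S_k)=\psi(\mu)$ for some $\mu\in[\underline\theta_k,\overline\theta_k]$, and $|\psi(b_k)-\psi(\mu)|\le2\xi_k$. Thus $\delta_k\le\xi_k/\alpha$.

In both cases $\|\delta\|_2^2\lesssim H$, and therefore $\|\delta\|_2\lesssim1/\gamma+\gamma H$.

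Whenever $v_k>0$, apply Lemma 4 with $N=1$ to a worst player of $S_k$ and a best player of $S_{k+1}$. Under Assumption 2, use part (a) and $r_{ij}\ge r$. Under Assumption 1, use part (b) for strong couples, which satisfy $\gamma p_k\ge\gamma p_k^2>1$. Use part (c) for weak couples; this is the only use of $\varepsilon$.

Since $r_{ij}u_{ij}^2\le2\xi_k^2+2r_{ij}\xi(S^{ij})^2$, we obtain $\sum_k\phi_1(v_k)\lesssim H$. Now $\phi_1(\|v\|_2)\le\sum_k\phi_1(v_k)$, so (3) gives $\|v\|_2\lesssim1/\gamma+\gamma H$. Finally, $v_k\le1$ implies $v_k^2\le2\gamma\phi_1(v_k)$, so $\|v\|_2^2\lesssim\gamma H$. ∎

### 6.2 Cost of the swaps

An adjacent swap costs $\Delta_{ij}=\rho(S_k)+\rho(S_{k+1})-\rho(S^{ij})-\rho(S^{ji})$.

**Lemma 6 (cost of the swaps).** *Under Assumption 2, or under Assumption 1 with any $\varepsilon\ge0$,*

$$
\sum_{(i,j)\text{ adjacent}}r_{ij}\Delta_{ij}\lesssim1/\gamma+\gamma H .
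$$

*Proof under Assumption 1.* Fix a swap. Let $y_1\ge y_2$ be the values of $\sqrt\rho$ on the two old couples, and $y_3\ge y_4$ its values on the two new ones. Rank 1 gives $y_1y_2=y_3y_4$, so

$$
\Delta_{ij}=(y_1-y_2)^2-(y_3-y_4)^2\le4(y_1-y_2)(y_1-y_3)_+ . \tag{4}
$$

To check the inequality, note first that $\Delta_{ij}\le0$ if $y_3\ge y_1$. Otherwise $0\le y_4-y_2=y_4(y_1-y_3)/y_1\le y_1-y_3$, and it remains to factor the difference of squares.

Let $\eta$ be the largest value of $\xi$ on the four couples, and let $\omega_k=p_k-p_{k+1}$. Then $y_1-y_2\le\omega_k+2\eta$ and $y_1-y_3\le g_{ij}+2\eta$. There are three cases.

- If $\omega_k\le2\eta$, then $\Delta_{ij}\le16\eta^2$.
- If $\omega_k>2\eta$ and $S_k$ is weak, then $\Delta_{ij}\le4\omega_k^2$.
- If $\omega_k>2\eta$ and $S_k$ is strong, then (4) gives $r_{ij}\Delta_{ij}\le8\omega_kr_{ij}(g_{ij}+2\eta)\le16\omega_k/\gamma+8\gamma r_{ij}\eta^2$.

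The sum of $r_{ij}\eta^2$ over all adjacent swaps is $\lesssim H$. The $\omega_k$ sum to at most 1. Those of weak couples sum to at most $\gamma^{-1/2}$, so their squares sum to at most $1/\gamma$. The bound follows.

*Proof under Assumption 2.* Take $z$ and $D$ from Lemma 2, applied to the leader with the anchors of Lemma 5. Let $w_k$ and $w_k'$ be the ranges of $z$ and of $\theta-z$ on $S_k\cup S_{k+1}$. Then $\sum_kw_k\le2$ and $\sum_k(w_k')^2\le4D^2$. The range of $\theta$ on this set is at most $w_k+w'_k$.

Let $y$ and $y'$ list the values of the partners of $i$ and of $j$. Then

$$
\Delta_{ij}=\int_{\theta_j}^{\theta_i}\big(\partial_1F(s,y)-\partial_1F(s,y')\big)\,ds\le m\beta\,|\theta_i-\theta_j|\,(w_k+w_k').
$$

Next, $\alpha|\theta_i-\theta_j|\le\hat\rho(S_k)-\hat\rho(S^{ij})+2u_{ij}$. For strong and weak teams alike, $r_{ij}(\hat\rho(S_k)-\hat\rho(S^{ij}))\le2/\gamma$. Also $r_{ij}u_{ij}\le2\sqrt H$. Hence $r_{ij}|\theta_i-\theta_j|\lesssim1/\gamma+\sqrt H$.

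We use this bound against $w_k$, and the bound $|\theta_i-\theta_j|\le w_k+w'_k$ against $w'_k$:

$$
r_{ij}\Delta_{ij}\lesssim(1/\gamma+\sqrt H)\,w_k+(w_k+w_k')\,w_k' .
$$

The sum is therefore $\lesssim1/\gamma+\sqrt H+D+D^2$, and Lemma 5 concludes. ∎

### 6.3 Proofs of the theorems

**Lemma 7 (observed error).** *Under steps 2 and 3 of Algorithm 1, $\mathbb EZ\ge H/(4m^2)$ and $\mathbb E\min\{1,Z\}\ge\frac18\min\{1,\mathbb EZ\}$.*

*Proof.* Each team of the leader is kept with probability at least $1/2$. Each adjacent swap occurs with probability $r_{ij}/(4m^2)$. This gives the first claim.

Given the parity, $Z$ is a sum of independent variables in $[0,2]$. Let $\mu$ be its conditional mean. Since $e^{-s}\le1-0.4s$ on $[0,2]$, conditionally on the parity we have

$$
\mathbb E\min\{1,Z\}\ge1-\mathbb Ee^{-Z}\ge1-e^{-0.4\mu}\ge\tfrac14\min\{1,\mu\}.
$$

For one of the two parities, $\mu$ is at least the unconditional mean of $Z$. ∎

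*Proof of Theorems 1 and 2.* Simultaneous swaps act on disjoint teams, so their costs add up. Lemmas 2, 5 and 6 give

$$
\mathbb E\,\mathrm{Reg}(a)=\mathrm{Reg}(\text{leader})+\frac1{4m^2}\sum r_{ij}\Delta_{ij}\lesssim\frac1\gamma+\gamma H. \tag{5}
$$

We also have $\mathrm{Reg}(a)\le L\le\gamma$, so $H$ may be replaced by $\min\{1,H\}$ in (5). By Lemma 7, $\min\{1,H\}\lesssim\mathbb E\min\{1,Z\}$. Summing over the iterations gives $R(T)\lesssim T/\gamma+\gamma E$. The stated values of $\gamma$ yield both theorems. ∎

*Proof of Theorem 3.* Let $\bar Z=\mathbb E\min\{1,Z\}$ under SWING+, and put $B=L/\gamma+\gamma\bar Z$. It suffices to show that $\mathbb E\,\mathrm{Reg}(a)\lesssim B$, since summing then gives $R(T)\lesssim LT/\gamma+\gamma E$.

Rule (I) and Lemma 7 give $\min\{1,H\}\lesssim\bar Z$. If $H>1$, we are done because $\mathrm{Reg}(a)\le L\le\gamma$. We may thus assume $H\lesssim\bar Z$.

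Every played couple $S$ satisfies $\xi(S)^2\le\min\{1,Z\}$. Rules (III) and (II) therefore give

$$
\sum_{i,j}\pi_{ij}u_{ij}^2\lesssim\bar Z,\qquad
\sum_{w\in W\setminus\{j\}}\xi(\{j,w\})^2\le6L\bar Z\quad\text{for each }j\in W. \tag{6}
$$

By the greedy choice, $\hat\rho\le1/\gamma$ on all couples inside $W$. These couples satisfy $\rho(S)\le2/\gamma+2\xi(S)^2$.

*Step 1: cost of the rules relative to the leader.* Rule (I) costs $\lesssim B$ by Lemma 6. Rule (II) costs at most $\sum_{k>h}\rho(S_k)\le2L/\gamma+2H$. Under rule (III), swapping $i\in S_k$ with $j\in S_l$ costs at most

$$
\rho(S_k)-\rho(S^{ij})+\rho(S_l)\le2(g_{ij}+u_{ij})+2/\gamma+2H .
$$

We have $\sum\pi_{ij}g_{ij}\le L/\gamma$ and $u_{ij}\le1/\gamma+\gamma u_{ij}^2$. By (6), this rule also costs $\lesssim B$.

*Step 2: reduction to one player of $W$.* It remains to bound the regret of the leader. If $W$ is empty, Lemmas 2 and 5 do so. Otherwise, let $j$ be a best player of $W$. Add a fictitious player $0$ of rate zero, and let $U=S_1\cup\dots\cup S_h\cup\{j,0\}$.

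Sort the real players, placing $j$ before the rest of $W$. In the resulting optimum matching, a couple containing some $w\in W\setminus\{j\}$ has value at most $\theta_j\theta_w$. By (6), these couples are worth at most $4L/\gamma+12L\bar Z\lesssim B$ in total. The other couples lie in $U$ and extend to a matching of $U$.

The leader is worth at least as much as $\{S_1,\dots,S_h,\{j,0\}\}$. It is therefore enough to show that this matching has regret $\lesssim B$ among the matchings of $U$. This is trivial if $h=0$, so assume $h\ge1$.

*Step 3: inserting $\{j,0\}$.* We insert this couple in the list $(S_1,\dots,S_h)$ and apply Lemma 2. Lemma 5 bounds the existing terms of the defect. The insertion creates at most two inversions and one anchor distance, all in $[0,1]$. It suffices to show that each is $\lesssim B$.

If $\kappa\ge1$, apply Lemma 4(b) with $N=L$ to the pivot $S_\kappa$. Together with (3) and (6), it gives

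$$
(\theta_j-\underline\theta_\kappa)_+\lesssim B. \tag{7}
$$

If $\kappa=h$, insert $\{j,0\}$ last, with anchor 0. Then (7) concludes.

If $\kappa<h$, write $S_{\kappa+1}=\{i,i'\}$ with $\theta_{i'}\ge\theta_i$. Here $g_{ij}\le p_{\kappa+1}<L/\gamma$, so $\pi_{ij}\ge1/(16L)$. By (6),

$$
\min\{\theta_{i'},\theta_j\}\le\sqrt{\rho(\{i',j\})}\le L/\gamma+u_{ij}\lesssim L/\gamma+\sqrt{L\bar Z}\lesssim B .
$$

If the minimum is $\theta_j$, insert $\{j,0\}$ last, with anchor 0. The new inversion is at most $\theta_j$.

Otherwise, insert it just before $S_{\kappa+1}$, with anchor $p_{\kappa+1}$. Its anchor distance is at most $L/\gamma$. The inversion below it equals $\theta_{i'}\lesssim B$. The inversion above it, if there is one, is bounded by (7). ∎

**Remark 3 (the term $LE$).** In Theorems 1 and 2, the condition $\gamma\ge L$ only serves to truncate $Z$. If a predictor satisfies $\mathbb E\sum_tZ_t\le E$, then (5) gives the same bounds with $L$ replaced by 1, both in $\gamma$ and in the regret.

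## 7 Lower Bounds

Let $R^*(T)$ be the minimax regret under Assumption 1, for the worst class of size at most $2^d$. Throughout this section, $d$ is an integer with $1\le d\le T$, and $0\le\varepsilon\le1/8$.

**Theorem 4 (minimax regret).** *With $d'=\lfloor d/\log_2(4LT)\rfloor$,*

$$
\sqrt{Td}+Ld'+\min\Big\{\frac{d'}\varepsilon,\sqrt{LTd'}\Big\}\ \lesssim\ R^*(T)\ \lesssim\ \sqrt{Td}+Ld+\min\Big\{\frac d\varepsilon,\sqrt{LTd}\Big\}.
$$

*When $\varepsilon=0$, each minimum is read as its second argument.*

Call an algorithm *confined* if it always plays a matching that is optimal for $f(x_t,\cdot)$ for some $f\in\mathcal F$. Thompson sampling with any prior on $\mathcal F$ is confined. So is optimism over any confidence set contained in $\mathcal F$.

**Theorem 5 (price of confinement).** *If $T\ge L^3d$, there are a class of $2^d$ rank-1 models with rates in $[1/8,1]$ and a sequence of contexts on which every confined algorithm has worst-case regret $\gtrsim\sqrt{LTd}$. On the same class, SWING has regret $\lesssim\sqrt{Td}$.*

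Both proofs concatenate *blocks* of iterations. Each block has its own contexts and its own finite set of models, and $\mathcal F$ is the product of these sets. Under a product prior, the other blocks carry no information on a given block. Lower bounds on the Bayesian regret of the blocks therefore add up.

We also use the standard *two-point bound*. Consider a block of length $\tau$ with two equally likely models. Suppose that, for every allowed matching, the two regrets sum to at least $\Delta$ and the Kullback–Leibler divergence between the outcome laws is at most $1/\tau$. By the chain rule and Pinsker's inequality, the Bayesian regret is at least $\tau\Delta(1-2^{-1/2})/2\ge\tau\Delta/8$. We bound Bernoulli divergences by $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

*Proof of Theorem 4.* The upper bound is (1). We prove the three terms of the lower bound separately.

*First term.* Use $d$ blocks of length $\tau=\lfloor T/d\rfloor$. For $\sigma=\pm1$ and $\eta=1/(8\sqrt\tau)$, take the rates

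$$
\big(1,\ \tfrac12+\sigma\eta,\ \tfrac12-\sigma\eta,\ \tfrac18,\dots,\tfrac18\big).
$$

By (2), a matching that separates the two best players has regret at least $\eta$. Every matching does so under one of the two models. At most two played couples depend on $\sigma$, and each has divergence at most $29\eta^2$. The two-point bound gives a total regret of at least $d\tau\eta/8\gtrsim\sqrt{Td}$.

*Second term.* Use $d'$ blocks of length 1. Give the players distinct labels $w_i\in\mathbb F_2^b$, where $b=\lceil\log_2(2L)\rceil$. A model is a uniform vector $y\in\mathbb F_2^b$, so a block has fewer than $4L$ models. Player $i$ has rate 1 if $\langle y,w_i\rangle=0$, and rate $1/2$ otherwise.

Call a couple *mixed* if its two rates differ. The reward of a matching is $\frac12\sum_i\theta_i^2$ minus $\frac18$ times its number of mixed couples. Any fixed matching has $L/2$ mixed couples on average. The optimum has one if $\langle y,\sum_iw_i\rangle=1$, which has probability at most $1/2$, and none otherwise. Each block thus costs at least $(L-1)/16$.

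*Third term.* Assume $d'\ge1$, and let

$$
n=\Big\lfloor\min\big\{1/(2\varepsilon),\ \sqrt{LT/(2d')}\big\}\Big\rfloor .
$$

If $n<L$, the third term is at most twice the second. Otherwise, use $d'$ blocks, each made of $\lceil n/L\rceil$ epochs of $n$ iterations. A block lasts at most $2n^2/L\le T/d'$ iterations.

The queue of an epoch consists of two known players, of rates 1 and $1/2$, and $2L-2$ fresh players. Designate $n$ of the fresh players of the block as candidates. In the null model, all fresh players have rate $\varepsilon$. Each of the $n$ other models raises the rate of one candidate to 1. A block thus has at most $4LT$ models.

A candidate is *tested* if it is ever paired with a known player. Let $R_0$ be the regret of the block under the null model. By (2), an iteration that separates the known players then costs at least $1/4$, and it tests at most two candidates. The expected number of tested candidates is therefore at most $8R_0$.

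Couple the null run with the run in which candidate $j$ has rate 1. As long as $j$ is untested, the outcomes differ with probability at most $\varepsilon$ in each iteration of its epoch. Hence $j$ remains untested in the second run with probability at least $1-n\varepsilon-\mathbb P_0(j\text{ tested})$. In that event, (2) shows that each iteration of the epoch costs at least $1/4$. The average regret $R_1$ over the candidates satisfies

$$
R_1\ge\frac n4\Big(\frac12-\frac{8R_0}n\Big)=\frac n8-2R_0 .
$$

With prior mass $2/3$ on the null model and the rest spread uniformly, each block costs at least $n/24$. The total is $\gtrsim d'n$, as required. ∎

*Proof of Theorem 5.* Use $d$ blocks of length $\tau=\lfloor T/d\rfloor\ge L^3$. Put $\eta=(3L\tau)^{-1/2}\le L^{-2}$ and $\zeta_k=\eta\min\{k,L-k\}$.

The players are the pairs $(k,s)$ with level $k\in\{0,\dots,L\}$ and sign $s=\pm1$. The two signs are identified at levels $0$ and $L$, which leaves $2L$ players. In model $\sigma=\pm1$,

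$$
\theta_{(k,s)}=\tfrac12\exp\big(-k/L+\sigma s\,\zeta_k\big).
$$

Since $\zeta_k+\zeta_{k+1}<1/L$, each level lies strictly above the next. The rates are thus distinct and belong to $[1/(2e),1/2]$. By Lemma 1, the unique optimum of model $\sigma$ is

$$
a_\sigma=\big\{\{(k,-\sigma),(k+1,\sigma)\}:0\le k<L\big\}.
$$

A confined algorithm plays only $a_{+1}$ and $a_{-1}$. Under model $\sigma$, the $k$-th couple of $a_s$ has mean

$$
\tfrac14\exp\big(-(2k+1)/L+\sigma s(\zeta_{k+1}-\zeta_k)\big).
$$

Changing $\sigma$ multiplies this mean by a factor between $e^{-2\eta}$ and $e^{2\eta}$. The divergence per iteration is therefore at most $\frac L3(e^{2\eta}-1)^2\le3L\eta^2=1/\tau$.

The increment $\zeta_{k+1}-\zeta_k$ equals $\eta$ for the first $\lfloor L/2\rfloor$ indices, $-\eta$ for the last $\lfloor L/2\rfloor$, and zero for any remaining one. Grouping $k$ with $k+\lceil L/2\rceil$ shows that the wrong matching has regret

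$$
\Delta=\frac12\sum_{k=0}^{L-1}e^{-(2k+1)/L}\sinh(\zeta_{k+1}-\zeta_k)\ \ge\ \frac\eta2\Big\lfloor\frac L2\Big\rfloor e^{-1}(1-e^{-1})\ \gtrsim\ L\eta .
$$

The two-point bound gives a total regret $\gtrsim d\tau L\eta\gtrsim\sqrt{LTd}$. The bound for SWING follows from Theorem 1 and Lemma 3, because $Ld\le\sqrt{Td}$. ∎

In this construction, the perturbations of the two partners nearly cancel within every optimal couple. One adjacent swap makes them add up instead. This is why the neighbors of the leader are much more informative than either candidate optimum.

**Remark 4 (registered players).** Suppose that $N$ players have fixed unknown rates in $[\varepsilon,1]$ with $\varepsilon>0$, and that the adversary selects the queue among them. Rounding the rates up to a grid of mesh $(LT)^{-2}$ changes the law of a run by $O(1/(LT))$ in total variation, and the regret by $O(1)$. Theorem 1 and Lemma 3 give

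$$
R(T)\lesssim\sqrt{NT\log(LT)}+(L+1/\varepsilon)N\log(LT).
$$

For $4L\le N\le T$, the first construction in the proof of Theorem 4, with two fresh players per block, gives the lower bound $\Omega(\sqrt{NT})$.

**Remark 5 (bipartite matching).** The bipartite problem has no $L$-free rate. Let $L$ be even. Give half of one side the rate $\frac12+\sigma\eta$ and the other half $\frac12-\sigma\eta$. Give half of the opposite side the rate 1 and the other half $\frac12$. The two regrets of any bipartite matching sum to $L\eta/2$, and its divergence is at most $29L\eta^2$. With $\eta=1/(8\sqrt{L\tau})$ and $d$ blocks of length $\tau=\lfloor T/d\rfloor$, every algorithm has worst-case regret $\Omega(\sqrt{LTd})$.

## 8 Conclusion

For assortative mono-partite matching, comparisons between adjacent teams control the regret of the whole matching, with a constant independent of the number of players. This reduces matching with a changing queue to online prediction at the two-armed rate $\sqrt{T\log|\mathcal F|}$, even when the success function is unknown. For rank-1 couples, we determined the minimax regret up to a logarithm in the remaining terms, and showed that confined algorithms cannot attain it. Removing this logarithm and finding the optimal dependence on the team size remain open.
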